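# Hedge Monotonically Desynchronizes Its Players: Convergence at Every Population Size in Two-Link Congestion Games and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedge with a fixed step size is known to cycle or become chaotic in congestion games once the population is large, however small the step. With finitely many players, the known examples start everyone at the same strategy. We show that this matters: however wildly the loads oscillate, every step pushes the players further apart.

On two links with arbitrary increasing costs, we deduce that Hedge converges to a Nash equilibrium for every number of players, every step size and every start with distinct strategies. The oscillation is a transient, although it can last exponentially long. On an arbitrary network with generic linear costs, we add an arbitrarily small summable perturbation. Hedge then converges almost surely to a pure equilibrium below a step-size threshold that does not depend on the number of players. At any step size, all but a bounded number of players converge.

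## 1 Introduction

Convergence of Hedge (exponential weights) in a congestion game is usually proved by showing that the potential decreases at each step. With $N$ players and fixed linear costs, this requires a step size $\eta=O(1/N)$.

Larger steps can fail badly. Palaiopanos et al. (2017) found limit cycles and Li–Yorke chaos with two players and two links. Chotibut et al. (2020) showed that routing games have a *carrying capacity*: for every fixed $\eta$, a large enough population is unstable, and its average social cost can approach the worst possible value. For finitely many players, both analyses assume a symmetric start. Palaiopanos et al. noted this restriction and asked for convergence or non-convergence results that hold for most initial conditions and most games. We address the form of their question that matters for large populations:

> *In a fixed network, does a growing population destabilize Hedge when the players are not perfectly synchronized?*

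Our approach comes from Kreisler et al. (2023), who study gradient descent on scalar neural networks at the edge of stability. There the loss is chaotic, but the gaps between squared weights, which gradient flow conserves, move monotonically. A majorization argument turns this into a monotone decrease of sharpness.

Congestion games have a similar structure. Take two links, and let player $i$ use the first with probability $p_i=\sigma(z_i)$, where $\sigma(z)=1/(1+e^{-z})$. In the mean-field model, players ignore their own contribution to the load:

$$z_i^{t+1}=z_i^t-\eta F\Big(\sum_j p_j^t\Big).$$

Here $F$ is increasing and vanishes at the equilibrium load $L$. This model conserves every gap $z_i-z_j$, so it plays the role of gradient flow.

**Definition 1.1 (Mean-field sharpness).** For $L\in(0,N)$, let $q_i(z)=\sigma(z_i+\theta)$, where $\theta$ is chosen so that $\sum_i q_i(z)=L$. The mean-field sharpness is $\phi_L(z)=\sum_i q_i(z)(1-q_i(z))$.

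**What does this quantity measure?** The profile $q(z)$ is the only mean-field rest point with the same gaps as $z$. Its multiplier is $1-\eta F'(L)\phi_L(z)$, so it repels when $F'(L)\phi_L(z)>2/\eta$. For synchronized players $\phi_L=L(N-L)/N$, which grows with the population. This is the origin of the carrying capacity. The true dynamics, unlike the mean-field model, widen the gaps and decrease $\phi_L$.

Our **main contributions** are:

1. We prove that the gaps between players and the mean-field sharpness are monotone at every step size (Theorem 3.1).
2. We settle generic convergence on two links, for any increasing costs, any $N$ and any $\eta$ (Theorem 3.2). We bound the convergence time, and show that its exponential dependence on $\eta N$ is necessary (Proposition 3.10).
3. For any network with generic linear costs, we prove that a vanishing perturbation removes the carrying capacity (Theorem 3.3). Below a threshold independent of $N$, play converges to a pure equilibrium. Above it, only a bounded number of players can keep oscillating. Some threshold is needed for full convergence (Proposition 3.4).

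## 2 Related Work

**Convergence with small steps.** Kleinberg et al. (2009) show that multiplicative updates with sufficiently small steps approach weakly stable equilibria, which are generically pure. Héliou et al. (2017) treat generic potential games with vanishing steps. Cohen et al. (2016) prove exponential convergence near a strict equilibrium. Palaiopanos et al. (2017) prove convergence for the *linear* variant of multiplicative weights. Its multipliers must stay positive, which again forces $\eta=O(1/N)$ for linear costs.

**Instability with large steps or populations.** The instability found by Chotibut et al. (2020) has been extended to other regularizers (Bielawski et al., 2021) and to adaptive step sizes (Vlatakis-Gkaragkounis et al., 2023). Piliouras et al. (2026) show that on two links with cost $x^p$, the average social cost can approach $2^p$ times the optimum. These results concern a continuum of players, or finitely many players started identically. In both cases the gaps never move.

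The closest results concern two players with two actions. Chotibut et al. (2021) prove convergence from asymmetric starts on two linear links. Wang et al. (2026) analyze all symmetric $2\times2$ games. In the anti-coordination case they obtain convergence at any step size from distinct starts. The separation of two players already drives these results. We obtain convergence for any number of players and, with linear costs, on any network.

Besides the method of Kreisler et al. (2023), we borrow two arguments. Lemma 3.7 adapts the fictitious play argument of Monderer and Shapley (1996). Lemma 3.9 is a non-convergence statement in the spirit of Pemantle (1990). We prove both in full.

## 3 Analysis of Atomic Congestion Games

### 3.1 Preliminaries

**Notation.** There are $N\ge2$ players and $m$ resources. Resource $e$ has a strictly increasing cost $c_e(k)$ when $k$ players use it. Player $i$ has a nonempty strategy set $S_i\subseteq\{0,1\}^m$ with convex hull $P_i$. We write $|\cdot|$ for the Euclidean norm.

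Player $i$ holds scores $y_i\in\mathbb R^m$ and independently plays $s\in S_i$ with probability proportional to $e^{\langle y_i,s\rangle}$. Her mean strategy is $x_i\in P_i$. Her expected cost for using resource $e$ is

$$\ell_{i,e}(x)=\mathbb E\,c_e\Big(1+\sum_{j\ne i}s_{j,e}\Big).$$

A profile $x$ is a Nash equilibrium if each $x_i$ minimizes $\langle\ell_i(x),\cdot\rangle$ over $P_i$. Player $i$ is *pure* if $x_i\in S_i$, and *mixed* otherwise. Hedge is the iteration

$$y_i^{t+1}=y_i^t-\eta\,\ell_i(x^t).\tag{1}$$

The initial scores are arbitrary. If $S_i$ is affinely independent, as for parallel links, they represent every initial distribution of full support. In general they represent the distributions whose weights factor over resources.

We also consider *perturbed Hedge*,

$$y_i^{t+1}=y_i^t-\eta\,\ell_i(x^t)+\varepsilon_t\omega_i^t.\tag{2}$$

The vectors $\omega_i^t$ are independent and uniform on $[-1,1]^m$. The deterministic scales satisfy $\varepsilon_t>0$, $\sum_t\varepsilon_t<\infty$ and $\varepsilon_{t+1}/\varepsilon_t\to1$. An example is $\varepsilon_t=\varepsilon e^{-\sqrt t}$ with any $\varepsilon>0$.

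**Two links.** Put $z_i=y_{i,1}-y_{i,2}$ and $p_i=\sigma(z_i)$. The function $\delta(k)=c_1(k+1)-c_2(N-k)$ is strictly increasing on $\{0,\dots,N-1\}$. If $A_{-i}$ counts the other players on link 1, then (1) reads

$$z_i^{t+1}=z_i^t-\eta f_i(p^t),\qquad f_i(p)=\mathbb E\,\delta(A_{-i}).$$

Let $\mu=\min_k(\delta(k+1)-\delta(k))>0$ and $\Delta=\max_k|\delta(k)|$.

**Linear costs.** When $c_e(k)=d_ek+b_e$ with $d_e>0$, we use two constants. Let $K$ be the number of distinct polytopes of positive dimension that occur as a face of some $P_i$. Let

$$R^2=\max_i\max_{s,s'\in S_i}\sum_e d_e|s_e-s'_e|.$$

Adding players with existing strategy sets changes neither constant. For $m$ parallel links, $K=2^m-m-1$.

### 3.2 Main Results

**Theorem 3.1.** *Consider (1) with any $\eta>0$.*

1. *On two links, the order of the $z_i^t$ is preserved and every gap $|z_i^t-z_j^t|$ is non-decreasing.*
2. *On two links, $\phi_L(z^t)$ is non-increasing for every $L\in(0,N)$.*
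3. *On any network with linear costs, $\sum_e(y^t_{i,e}-y^t_{j,e})^2/d_e$ is non-decreasing whenever $S_i=S_j$.*

On two links, this monotonicity determines the long-run behavior.

**Theorem 3.2.** *Consider (1) on two links, with any $N$ and $\eta$. Order the players so that $z_1^0\ge\dots\ge z_N^0$.*

1. *If the $z_i^0$ are distinct, then $p^t$ converges to a Nash equilibrium with at most one mixed player.*
2. *Suppose that $\delta(k-1)<0<\delta(k)$ and $\gamma:=z_k^0-z_{k+1}^0>0$. Let $p^*$ put players $1,\dots,k$ on link 1 and the rest on link 2. Define*
$$\nu=\min\{-\delta(k-1),\delta(k)\},\qquad \rho=\max\Big\{\eta\Delta+\log\frac{4N\Delta}{\nu},\ \|z^0\|_\infty\Big\},$$
$$T=\frac{8e^{\rho}}{\eta\mu}\Big(2\rho+\log_+\frac1\gamma\Big)+\frac{4\rho}{\eta\nu}+2.$$
*Then $\|p^t-p^*\|_\infty\le e^{-\eta\nu(t-T)/2}$ for all $t\ge T$.*

The next theorem covers all networks.

**Theorem 3.3.** *Fix slopes $d_1,\dots,d_m>0$. For Lebesgue-almost every intercept vector $b$, the following hold for every $N$, all strategy sets, every $\eta>0$ and all initial scores.*

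1. *Under (1) or (2), the time averages of $x^t$ converge to a Nash equilibrium $x^*$. Every player who is pure in $x^*$ satisfies $x_i^t\to x_i^*$ exponentially fast.*
2. *Under (1), the mixed players of $x^*$ form at most $K$ groups, and $x_i^t-x_j^t\to0$ exponentially fast within each group. Under (2), almost surely $x^*$ has at most $K$ mixed players.*
3. *Under (2), if*
$$\eta(K-1)R^2<8,\tag{3}$$
*then almost surely $x^t$ converges exponentially fast to a strict pure equilibrium.*

The usual descent argument for the potential needs $\eta(N-1)R^2<8$. Condition (3) replaces the population size by a constant of the network.

Part 2 also restores efficiency at *every* step size. Under (2), each expected load is eventually within $K+o(1)$ of its value at $x^*$. The social cost $\mathrm{SC}(x)=\sum_i\langle x_i,\ell_i(x)\rangle$ is quadratic. In its expansion around $x^*$, the linear terms average to zero. Only pairs of mixed players contribute to the quadratic terms in the limit, each pair by at most $R^2$. Hence, almost surely,

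$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{SC}(x^t)\le \mathrm{SC}(x^*)+K^2R^2.$$

For the synchronized trajectories of Chotibut et al. (2020), the excess cost can be of order $N^2$.

The exceptional players in part 2 can really fail to converge (proof in Appendix B).

**Proposition 3.4.** *For every $\eta>0$ there is a linear congestion game with 60 players in which (1) has a linearly stable cycle of period 12. The cycle persists for an open set of intercepts. It also attracts nearby starts under (2) when $\sum_t\varepsilon_t$ is small enough.*

### 3.3 Toward the Proof of Theorem 3.1

On two links, define the *balance* of a pair with $z_i\ge z_j$ as $B_{ij}=e^{z_i-z_j}-1$.

**Lemma 3.5.** *If $z_i^t\ge z_j^t$, then*

$$B_{ij}^{t+1}\ge B_{ij}^t\big(1+\eta\mu\,p_i^t(1-p_j^t)\big).$$

*Proof.* Let $A$ count the players other than $i,j$ on link 1, and put $\kappa=\mathbb E[\delta(A+1)-\delta(A)]\ge\mu$. Then $f_i=\mathbb E\delta(A)+\kappa p_j$ and $f_j=\mathbb E\delta(A)+\kappa p_i$. So the gap $g=z_i-z_j$ increases by $\eta\kappa(p_i-p_j)$, and

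$$B_{ij}^{t+1}\ge e^g\big(1+\eta\mu(p_i-p_j)\big)-1.$$

Now substitute $p_i-p_j=p_i(1-p_j)(1-e^{-g})$. ∎

Note that $p_i(1-p_j)\ge\max\{\sigma'(z_i),\sigma'(z_j)\}$. A balance therefore grows by a definite factor whenever either player is undecided.

### 3.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Part 1 follows from Lemma 3.5 and the fact that players with equal $z_i$ receive equal updates.

For part 2, sort the players in decreasing order. Let $\theta$ and $\theta'$ be the shifts defining $q=q(z^t)$ and $q'=q(z^{t+1})$. By part 1, $(z_i^{t+1}+\theta')-(z_i^t+\theta)$ is non-increasing in $i$. Hence $q_i'-q_i$ is nonnegative up to some index and nonpositive afterwards. These differences sum to zero, so all their partial sums are nonnegative. Thus $q'$ majorizes $q$. The function $\sum_i q_i(1-q_i)$ is symmetric and concave, hence Schur-concave (Marshall et al., 2011), and the claim follows.

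For part 3, let $D=\operatorname{diag}(d)$ and $g=y_i-y_j$. One step adds $\eta D(x_i-x_j)$ to $g$. It therefore increases $g^\top D^{-1}g$ by at least $2\eta\langle y_i-y_j,x_i-x_j\rangle$. This is nonnegative, because $x_i$ and $x_j$ are gradients of the same convex function $\log\sum_{s\in S_i}e^{\langle y,s\rangle}$. ∎

*Proof of Theorem 3.2, part 1.* Fix a player $k$. Each step moves $z_k$ by at most $\eta\Delta$. So if $|z_k^t|\to\infty$, then $p_k^t$ converges to 0 or 1.

Otherwise, choose $r_0$ such that $|z_k^t|\le r_0$ infinitely often, and put $r=r_0+\eta\Delta+1$. Let $t_1<t_2<\cdots$ be the times at which $|z_k^t|\le r$. The balances involving $k$ start positive and never decrease. At each $t_n$ they are multiplied by at least $1+\eta\mu\sigma'(r)$.

Hence there is $\lambda<1$ such that, at time $t_n$, all players $j<k$ use link 1 and all players $j>k$ use link 2, except with probability $O(\lambda^n)$. Therefore

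$$f_k(p^{t_n})=\delta(k-1)+O(\lambda^n).$$

Suppose that $\delta(k-1)<0$. Then $z_k$ rises by at least a fixed amount at every late visit to $[-r,r]$. It climbs above $r$ and never again falls below $r-\eta\Delta>r_0$, a contradiction. The case $\delta(k-1)>0$ is symmetric.

So $\delta(k-1)=0$, which holds for at most one $k$. The increments of $z_k$ at the times $t_n$ are then absolutely summable. After a sufficiently late visit to $[-r_0,r_0]$, the sequence $z_k^t$ stays in $[-r,r]$ and converges.

Thus $p^t$ has a limit $p^*$ with at most one mixed player. If $f_i(p^*)>0$, then $z_i^t\to-\infty$ and $p_i^*=0$. Likewise, $f_i(p^*)<0$ gives $p_i^*=1$. Hence $p^*$ is a Nash equilibrium. ∎

*Proof of Theorem 3.2, part 2.* Put $u=z_k$, $w=-z_{k+1}$ and $r=\log(4N\Delta/\nu)$. We first show:

> $(*)$ If $w\ge r$, then $u$ increases by at least $\eta\nu/2$. If $u\ge r$, then $w$ increases by at least $\eta\nu/2$.

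If $w\ge r$, some player $j>k$ uses link 1 with probability at most $Ne^{-r}=\nu/(4\Delta)$. Outside this event $A_{-k}\le k-1$. Thus

$$f_k\le-\nu+(\nu+\Delta)\frac{\nu}{4\Delta}\le-\frac\nu2.$$

The second statement is symmetric.

Since $u+w>0$, the inequality $u\le-r$ implies $w>r$, and then $u$ increases. It follows that $u\ge-\rho$ at all times, and likewise $w\ge-\rho$. One of $u,w$ is positive, so

$$p_k(1-p_{k+1})=\sigma(u)\sigma(w)\ge e^{-\rho}/4.$$

Let $\alpha=\eta\mu e^{-\rho}/4$. We have $\alpha\le1$, because $\mu\le2\Delta$ and $\rho\ge\eta\Delta$. Lemma 3.5 gives $B^t_{k,k+1}\ge\gamma e^{\alpha t/2}$. From time $\lceil(2/\alpha)(2\rho+\log_+(1/\gamma))\rceil$ onward, therefore,

$$u+w\ge2\rho\ge2r+2\eta\Delta.$$

Suppose that one of the two, say $u$, is still below $r$. As long as this lasts, $w>r+2\eta\Delta$, and $u$ increases by $(*)$. Within $4\rho/(\eta\nu)+1$ steps $u$ reaches $r$, and at that moment $w\ge r$ still holds. So both are at least $r$ by time $T$, and both then increase by at least $\eta\nu/2$ at every step. Finally, $\|p-p^*\|_\infty\le e^{-\min\{u,w\}}$. ∎

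### 3.5 Proof of Theorem 3.3

In a general network, two players might separate only along strategies that both are abandoning. We therefore first identify the faces on which the players settle, and then study the gaps inside those faces. The four lemmas below are proved in Appendix A.

Replace $s$ by $D^{1/2}s$ and $y$ by $D^{-1/2}y$. The dynamics keep their form, with

$$\ell_i(x)=\sum_{j\ne i}x_j+\beta,\qquad \beta=D^{-1/2}(d+b).$$

The noise is now uniform on a centered box, and every $P_i$ has diameter at most $R$.

Given an equilibrium $x^*$, let $F_i$ be the face of $P_i$ on which $\langle\ell_i(x^*),\cdot\rangle$ is minimal. Let $V_i$ be the linear space parallel to $F_i$, and let $\Pi_i$ be the orthogonal projection onto it. On $V=\bigoplus_iV_i$, define the symmetric operator

$$(Hv)_i=-\Pi_i\sum_{j\ne i}v_j.$$

Its diagonal blocks vanish.

**Lemma 3.6.** *For almost every $\beta$ there are finitely many equilibria. At each of them, $H$ is invertible, every $x_i^*$ lies in the relative interior of $F_i$, and $F_i=F_j$ implies $x_i^*=x_j^*$.*

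There are countably many choices of $N$ and of the strategy sets, so one null set serves for all of them. Fix $\beta$ outside it.

**Lemma 3.7.** *Along every trajectory of (1) or (2), the averages $\bar x^t=t^{-1}\sum_{\tau<t}x^\tau$ converge to an equilibrium.*

Given $x^*$, put $z_i=\Pi_iy_i$ and $u_i=\nabla\psi_i$, where

$$\psi_i(z_i)=\log\sum_{s\in S_i\cap F_i}e^{\langle z_i,\,s-x_i^*\rangle},\qquad z_i\in V_i.$$

Write $u(z)=(u_i(z_i))_i$ and $\Pi\omega=(\Pi_i\omega_i)_i$.

The Hessian of $\psi_i$ is the covariance of a distribution with full support on $S_i\cap F_i$. It is positive definite on $V_i$ and has norm at most $R^2/4$. Hence $u_i$ is Lipschitz, and strongly monotone on bounded sets. Since $x_i^*$ is relatively interior, $\psi_i$ is coercive, so $u$ has a unique zero $z^*$. Cocoercivity of the gradient of a smooth convex function gives

$$|u(z)|^2\le\frac{R^2}{4}\langle z-z^*,u(z)\rangle.\tag{4}$$

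**Lemma 3.8.** *Suppose that $\bar x^t\to x^*$. Then $z^t$ is bounded, and for some $c>0$,*

$$x^t=x^*+u(z^t)+O(e^{-ct}),\tag{5}$$

$$z^{t+1}=z^t+\eta Hu(z^t)+\varepsilon_t\Pi\omega^t+O(e^{-ct}).\tag{6}$$

*Under (1) the noise term is absent. The constants may depend on the trajectory.*

The last lemma says that a bounded process cannot withstand the perturbation if its unperturbed steps increase a quadratic form.

**Lemma 3.9.** *Let $Q$ be a quadratic form on a Euclidean space, and suppose that it takes a positive value. Let $w_t,w_t'$ be adapted to a filtration $(\mathcal F_t)$. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$, with a fixed bounded symmetric law whose support contains a neighborhood of 0. Then, almost surely, there are no constants $\kappa,c,C>0$ such that for all large $t$,*

$$|w_t|\le C,\qquad |w_t'|\le C|w_t|,\qquad Q(w_t')\ge Q(w_t)+\kappa|w_t|^2,$$

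$$|w_{t+1}-w_t'-\varepsilon_t\xi_t|\le Ce^{-ct}.$$

*Proof of Theorem 3.3.* If $x_i^*$ is a vertex, then $F_i=\{x_i^*\}$ by Lemma 3.6, and $u_i=0$. Part 1 follows from Lemma 3.7 and (5).

There are finitely many equilibria, so we may fix $x^*$ and argue on the event $\bar x^t\to x^*$. For fixed $x^*$, the process $z^t$ is defined on every trajectory and is adapted.

*Part 2.* Group the mixed players by their faces $F_i$. There are at most $K$ groups. Suppose that $i\ne j$ lie in the same group, so that $u_i$ and $u_j$ are the same function. Put

$$g_t=z_i^t-z_j^t,\qquad g_t'=g_t+\eta\big(u_i(z_i^t)-u_i(z_j^t)\big).$$

All other players cancel from the difference of the two equations in (6), leaving

$$g_{t+1}=g_t'+\varepsilon_t\Pi_i(\omega_i^t-\omega_j^t)+O(e^{-ct}).$$

Since $z^t$ is bounded, strong monotonicity gives $\langle g_t,g_t'\rangle\ge(1+\kappa)|g_t|^2$ for some $\kappa>0$. Consequently,

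$$(1+\kappa)|g_t|\le|g_t'|\le C|g_t|.$$

Under (1), this yields $|g_t|\le(|g_{t+1}|+O(e^{-ct}))/(1+\kappa)$. Iterating and using boundedness gives $|g_t|=O(e^{-ct})$. By (5), $x_i^t-x_j^t=O(e^{-ct})$.

Under (2), apply Lemma 3.9 on $V_i$ with $Q=|\cdot|^2$, $w_t=g_t$ and $w_t'=g_t'$. It shows that $\bar x^t\to x^*$ has probability zero. So almost surely every group of the limit is a single player.

*Part 3.* By part 2, it remains to exclude an equilibrium with between 1 and $K$ mixed players. For such an equilibrium $V\ne\{0\}$. The operator $H$ is invertible and has trace zero, so $Q(w)=\langle w,H^{-1}w\rangle$ takes a positive value. Moreover,

$$\langle u,Hu\rangle=\sum_i|u_i|^2-\Big|\sum_iu_i\Big|^2\ge-(K-1)|u|^2.$$

Put $w=z-z^*$ and $w'=w+\eta Hu(z)$. By (4),

$$Q(w')-Q(w)=2\eta\langle w,u\rangle+\eta^2\langle u,Hu\rangle\ge\eta\Big(2-\frac{\eta(K-1)R^2}{4}\Big)\langle w,u\rangle.$$

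Under (3), the right side is at least $\kappa|w|^2$ on any bounded set, for some $\kappa>0$. Also $|w'|\le C|w|$. By Lemmas 3.8 and 3.9, this equilibrium is the limit with probability zero.

Thus $x^*$ is almost surely pure. It is strict because every $F_i$ is a vertex, and part 1 gives exponential convergence. ∎

### 3.6 The Transient Can Be Exponentially Long

Players separate only while they are undecided. If the whole population jumps from one link to the other at each step, separation is very slow.

**Proposition 3.10.** *Let $c_1(k)=c_2(k)=k$ and $a=\eta(N-1)\ge21$. If all $p_i^0\in[0.7,0.8]$, then under (1) we have $(-1)^tz_i^t\ge a/4$ for all $i$ and all $1\le t\le e^{a/4}/24$.*

*Proof.* Here $f_i=\sum_{j\ne i}(2p_j-1)$. Initially $z_i^0\in[0,1.39]$ and $\eta f_i\in[0.4a,0.6a]$, so $z_i^1\in[-2a/3,-a/3]$. Whenever the claim holds at time $t$,

$$|z_i^{t+1}-z_i^t+(-1)^ta|\le2ae^{-a/4}.$$

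So $z_i^t$ alternates between $z_i^1$ and $z_i^1+a$, up to an accumulated error of at most $2ate^{-a/4}\le a/12$. The claim follows by induction. ∎

For even $N$, Theorem 3.2 applies to this game with $\nu=1$, $\mu=2$ and $\Delta=N-1$. For fixed $\eta$, and starts in this box with $\gamma\ge e^{-N}$, the convergence time is therefore $e^{\Theta(\eta N)}$.

## 4 Discussion

Each player in a finite congestion game responds to the load created by the others. Players who are ahead on a resource therefore see it as slightly cheaper, and move further ahead. On two links this effect always ends the oscillation, given distinct starts. On generic linear networks, with a vanishing perturbation, it confines any lasting oscillation to a bounded number of players. Proposition 3.10 shows that the oscillations predicted by the continuum model can still persist over very long horizons.

Theorem 3.3 leaves several questions open. We do not know whether the perturbation can be replaced by a random initial condition. Part 2 identifies the obstacle as exponentially fast synchronization on a face, but we have not shown that such starts form a null set. Beyond two links, the proof uses linear costs and initial weights that factor over resources, and it gives no bound on the length of the transient. All our results assume a common step size. Finally, $K$ can be exponential in the size of the network, and it would be useful to know the best threshold in (3).

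## References

- J. Bielawski, T. Chotibut, F. Falniowski, G. Kosiorowski, M. Misiurewicz and G. Piliouras. Follow-the-regularized-leader routes to chaos in routing games. ICML, 2021.
- T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? NeurIPS, 2020.
- T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras. Family of chaotic maps from game theory. *Dynamical Systems*, 2021.
- J. Cohen, A. Héliou and P. Mertikopoulos. Exponentially fast convergence to (strict) equilibrium via hedging. arXiv:1607.08863, 2016.
- A. Héliou, J. Cohen and P. Mertikopoulos. Learning with bandit feedback in potential games. NeurIPS, 2017.
- R. Kleinberg, G. Piliouras and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC, 2009.
- I. Kreisler, M. Shpigel Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
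- A. Marshall, I. Olkin and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- D. Monderer and L. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 1996.
- G. Palaiopanos, I. Panageas and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. NeurIPS, 2017.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.
- G. Piliouras, I. Gemp, S. Liu and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.
- E.-V. Vlatakis-Gkaragkounis et al. Chaos persists in large-scale multi-agent learning despite adaptive learning rates. arXiv:2306.01032, 2023.
- G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani and V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. ALT, 2026. arXiv:2502.08063.

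## A Proofs of Lemmas 3.6–3.9

We use one elementary fact twice. If $x$ is the mean of the distribution proportional to $e^{\langle y,s\rangle}$ on a finite set $S$, then

$$\langle y,x\rangle\ge\max_{s\in S}\langle y,s\rangle-\log|S|.\tag{7}$$

Indeed, $\langle y,x\rangle$ equals $\log\sum_se^{\langle y,s\rangle}$ minus the entropy of that distribution.

### A.1 Proof of Lemma 3.6

Fix one of the finitely many tuples of faces $(F_i)$. Let $X_i(v)$ be the orthogonal projection of $v\in\mathbb R^m$ onto the affine hull of $F_i$.

Suppose that $x^*$ is an equilibrium with these faces, and put $v=\sum_jx_j^*+\beta$. Then $\ell_i(x^*)=v-x_i^*$ is orthogonal to $V_i$, so $x_i^*=X_i(v)$. In particular, equal faces give equal strategies. Moreover,

$$\beta=\Theta(v):=v-\sum_iX_i(v).$$

The map $\Theta$ is affine, with linear part $I-\sum_i\Pi_i$. If this is singular, the range of $\Theta$ is a null set, which we discard. Otherwise $\beta$ determines $v$, and hence $x^*$. This proves finiteness.

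The set of $v$ for which some $X_i(v)$ lies on the relative boundary of $F_i$ is null. We discard its image under $\Theta$ as well.

Finally, suppose that $Hw=0$ and put $\bar w=\sum_jw_j$. Then $w_i=\Pi_i\bar w$ for all $i$. Summing gives $(I-\sum_i\Pi_i)\bar w=0$, so $\bar w=0$ and $w=0$. ∎

### A.2 Proof of Lemma 3.7

Since $\ell_i$ is affine and the noise is summable,

$$y_i^t=-\eta t\,\ell_i(\bar x^t)+O(1).\tag{8}$$

By (7), $\langle\ell_i(\bar x^t),x_i^t\rangle\le\min_{s\in S_i}\langle\ell_i(\bar x^t),s\rangle+O(1/t)$. Define

$$\Phi(x)=\sum_{i<j}\langle x_i,x_j\rangle+\sum_i\langle\beta,x_i\rangle,\qquad \Gamma(x)=\sum_i\max_{s\in S_i}\langle\ell_i(x),x_i-s\rangle.$$

Then $\nabla_i\Phi=\ell_i$. On $\prod_iP_i$, the function $\Gamma$ is nonnegative and Lipschitz, and it vanishes exactly at the equilibria. From $\bar x^{t+1}=\bar x^t+(x^t-\bar x^t)/(t+1)$ we obtain

$$\Phi(\bar x^{t+1})\le\Phi(\bar x^t)-\frac{\Gamma(\bar x^t)}{t+1}+O(t^{-2}).$$

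Hence $\sum_t\Gamma(\bar x^t)/t<\infty$.

Consecutive values of $\Gamma(\bar x^t)$ differ by $O(1/t)$. So if $\Gamma(\bar x^t)\ge\theta>0$, it stays above $\theta/2$ on $[t,(1+c)t]$, with $c>0$ independent of $t$. Such an interval contributes a fixed positive amount to the series. It follows that $\Gamma(\bar x^t)\to0$.

Thus $\bar x^t$ approaches the finite set of equilibria. Its steps tend to zero, so it converges to one of them. ∎

### A.3 Proof of Lemma 3.8

Let $s\in S_i\setminus F_i$ and $s'\in S_i\cap F_i$. By (8), $\langle y_i^t,s-s'\rangle\le-ct$ for large $t$. So the strategies outside $F_i$ have total probability $O(e^{-ct})$. Conditional on $F_i$, the mean strategy is $x_i^*+u_i(z_i^t)$. This proves (5). Since $\Pi_i\ell_i(x^*)=0$, we have

$$\Pi_i\ell_i(x^t)=\Pi_i\sum_{j\ne i}(x_j^t-x_j^*),$$

which gives (6). Equation (8) also gives $z^t=o(t)$.

For boundedness, assume that $V\ne\{0\}$. Each $x_i^*$ is relatively interior, so (7) gives $\langle z,u(z)\rangle\ge c_1|z|-C_1$ with $c_1>0$. Put $Q_t=\langle z^t,H^{-1}z^t\rangle$. The function $u$ is bounded, and the last two terms of (6) tend to zero. Thus there are $a,C>0$ such that, for all large $t$,

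$$Q_{t+1}-Q_t=2\eta\langle z^t,u(z^t)\rangle+o(1)|z^t|+O(1)\ge a|z^t|-C.\tag{9}$$

Let $h=\|H^{-1}\|$ and $M=h(2C/a)^2$. If $|Q_t|>M$, then $|z^t|>2C/a$, and

$$Q_{t+1}-Q_t\ge\frac a2|z^t|\ge\frac a2\sqrt{|Q_t|/h}.$$

If $Q_t>M$ at a late time, this inequality persists and $Q_t$ grows quadratically. That contradicts $z^t=o(t)$, so $Q_t$ is bounded above. It is also bounded below, because it increases whenever $Q_t<-M$ and never drops by more than $C$. The left side of (9) is therefore bounded, and so is $z^t$. ∎

### A.4 Proof of Lemma 3.9

Write $Q(\cdot,\cdot)$ for the associated bilinear form. Choose $\theta>0$ with $\Pr(Q(\xi_t)\ge\theta)>0$. Call a time $t$ *good* if

$$Q(\xi_t)\ge\theta\quad\text{and}\quad Q(w_t',\xi_t)\ge0.$$

By symmetry, the probability of this given $\mathcal F_t$ is at least $\tfrac12\Pr(Q(\xi_t)\ge\theta)$. So almost surely, for every $n$, there are infinitely many runs of $n$ consecutive good times.

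Fix such a realization, and suppose that the constants in the lemma exist. Put $Q_t=Q(w_t)$. Since $\varepsilon_{t+1}/\varepsilon_t\to1$, we have $e^{-ct}=o(\varepsilon_t^2)$. Hence

$$Q_{t+1}\ge Q_t+\kappa|w_t|^2+2\varepsilon_tQ(w_t',\xi_t)+\varepsilon_t^2Q(\xi_t)-o(\varepsilon_t^2).\tag{10}$$

The cross term is at least $-\tfrac\kappa2|w_t|^2-O(\varepsilon_t^2)$, and $|Q_t|=O(|w_t|^2)$. Put $q_t=Q_t/\varepsilon_t^2$. Dividing (10) by $\varepsilon_{t+1}^2$ shows that there are $\kappa_1,C_1>0$ such that, for large $t$,

$$q_{t+1}\ge q_t+\kappa_1|q_t|-C_1.$$

If $q_t>2C_1/\kappa_1$ at a late time, then $q_t$ grows geometrically. Then $Q_t=\varepsilon_t^2q_t$ is unbounded, which contradicts $|w_t|\le C$. Also, $q_t$ increases whenever $q_t<-C_1/\kappa_1$ and never drops by more than $C_1$. So $q_t$ is bounded.

At a good time, (10) gives $Q_{t+1}-Q_t\ge(\theta-o(1))\varepsilon_t^2$. Along late runs of $n$ good times, therefore,

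$$q_{t+n}\ge q_t+n\theta-o(1).$$

For large $n$ this contradicts the boundedness of $q_t$. ∎

## B Proof of Proposition 3.4

The construction uses twelve pairs of nearly synchronized players as a clock. Each pair has three helpers, who are driven by the clock and who pull the pair back together.

### B.1 Reduction to a matrix

Let $A$ be a symmetric matrix with zero diagonal, and let $h$ be any vector. We claim that

$$z^+=z+A\sigma(z)+h\tag{11}$$

describes the log-odds of Hedge in a linear congestion game.

Give each player two strategies, numbered 1 and 0. For each pair $i<j$ with $A_{ij}\ne0$, create a resource of slope $|A_{ij}|/\eta$. Put it in strategy 1 of player $i$. Put it in strategy 1 of player $j$ if $A_{ij}<0$, and in her strategy 0 if $A_{ij}>0$. This produces the term $A\sigma(z)$, up to constants. Finally, give each strategy a private resource, and choose the intercepts to produce $h$.

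### B.2 The helpers

Let $G=I-\mathbf 1\mathbf 1^\top\in\mathbb R^{3\times3}$. We claim that there are positive diagonal matrices $Y_0,\dots,Y_{11}$ such that

$$M=(I+GY_{11})\cdots(I+GY_0)\quad\text{satisfies}\quad\|M\|<1.$$

The matrix $G$ is invertible. Write a nonzero vector as $w=G\xi$, so that $w_i=-\sum_{j\ne i}\xi_j$. Applying $I+GY$ replaces $\xi$ by $\xi+Yw$. With a nonnegative diagonal $Y$, we can thus move each $\xi_i$ any distance in the direction of the sign of $w_i$.

By symmetry, assume that $w_3>0$. Four such moves send $\xi$ to zero:

1. Raise $\xi_3$ until $w_1,w_2<0$.
2. Lower $\xi_1$ and $\xi_2$ below $-|\xi_3|$. Now all $w_i>0$.
3. Raise all $\xi_i$ until they are positive. Now all $w_i<0$.
4. Lower all $\xi_i$ to zero.

So four factors suffice to reduce the rank of any nonzero product, and some product of twelve factors is zero. Perturbing the $Y_t$ to be positive proves the claim. Define $\hat\zeta_t\in\mathbb R^3$ by $\operatorname{diag}(e^{\hat\zeta_t})=Y_t$.

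### B.3 The clock

Consider the map $s^+=s-a\sigma(s)+a/12$ as $a\to\infty$. Uniformly for $s_0\in[a/36,a/18]$, induction gives $s_t=s_0-a+ta/12+o(1)$ for $1\le t\le11$. Hence

$$s_{12}-s_0=a\sigma(-s_0)-a\sum_{t=1}^{11}\sigma(s_t)=a\Big[(1+o(1))e^{-s_0}-(1+o(1))e^{s_0-a/12}\Big].$$

This is positive at $s_0=a/36$ and negative at $s_0=a/18$. So there is an orbit $(\hat s_t)_{t\in\mathbb Z_{12}}$ of period 12. Along it,

$$\sigma(\hat s_t)\to\mathbf 1\{t=0\},\qquad \alpha_t:=a\sigma'(\hat s_t)\to0.$$

### B.4 The cycle

Use twelve blocks $k\in\mathbb Z_{12}$. Each has two clock players $k^\pm$ and three helpers. Let $v=(1,-1,0)^\top$, let $\tau>0$ be small, and let $W_{kl}\in\mathbb R^3$ be chosen below. The nonzero entries of $A$ are:

- $-a$ between $k^+$ and $k^-$;
- $aG/\tau^2$ among the helpers of block $k$;
- $W_{kl}/2\pm\mathbf 1\{k=l\}\,av/\tau$ between the helpers of block $k$ and player $l^\pm$.

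Set $h=a/12$ for clock players and $h=0$ for helpers. Write the log-odds of $k^\pm$ as $s_k\pm\tau g_k$, and those of the helpers as $\zeta_k+\log(\tau^2/a)\mathbf 1$. In these coordinates, (11) extends smoothly to $\tau=0$, where it becomes

$$\begin{aligned}
s_k^+&=s_k-a\sigma(s_k)+a/12,\\
g_k^+&=(1+a\sigma'(s_k))\,g_k+v^\top e^{\zeta_k},\\
\zeta_k^+&=\zeta_k+Ge^{\zeta_k}+2a\sigma'(s_k)\,g_kv+\sum_lW_{kl}\,\sigma(s_l).
\end{aligned}$$

Since $\prod_t(1+\alpha_t)\ne1$, the recursion $\hat g_{t+1}=(1+\alpha_t)\hat g_t+v^\top e^{\hat\zeta_t}$ has a 12-periodic solution. For large $a$, the matrix $(\sigma(\hat s_{t+l}))_{t,l}$ is close to a permutation matrix, hence invertible. We can therefore choose the $W_{kl}$ so that, for all $t$ and $k$,

$$\sum_lW_{kl}\,\sigma(\hat s_{t+l})=\hat\zeta_{t+k+1}-\hat\zeta_{t+k}-Ge^{\hat\zeta_{t+k}}-2\alpha_{t+k}\hat g_{t+k}v.$$

Placing block $k$ at $(\hat s_{t+k},\hat g_{t+k},\hat\zeta_{t+k})$ at time $t$ then gives a cycle of period 12.

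### B.5 Stability

The linearization along this cycle is block triangular. Each $s_k$ has multiplier $\prod_t(1-\alpha_t)\in(0,1)$. The other diagonal blocks are, up to a cyclic shift of time,

$$\dot g^+=(1+\alpha_t)\dot g+v^\top Y_t\dot\zeta,\qquad \dot\zeta^+=(I+GY_t)\dot\zeta+2\alpha_t\dot g\,v,$$

where dots denote perturbations. Put $\chi=\dot g-v^\top\dot\zeta$. Since $Gv=v$ and $|v|^2=2$,

$$\chi^+=\chi-3\alpha_t(\chi+v^\top\dot\zeta).$$

Let $\alpha=\sum_t\alpha_t$. In the coordinates $(\chi,\dot\zeta)$, the product over one period is

$$\begin{pmatrix}1-3\alpha+O(\alpha^2)&O(\alpha)\\O(\alpha)&M+O(\alpha)\end{pmatrix},$$

with constants depending only on the $Y_t$. For small $\alpha$, this is a strict contraction in the norm $\max\{|\chi|,|\dot\zeta|/\sqrt\alpha\}$.

Fix $a$ large enough for this to hold. All multipliers of the cycle then lie inside the unit circle. By the implicit function theorem, a linearly stable cycle persists for small $\tau>0$, and then under small changes of the intercepts. Near the cycle, the twelve-step map is a contraction in a suitable norm. A perturbation of sufficiently small total size therefore keeps nearby trajectories in this neighborhood, and they converge to the cycle. ∎
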